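# PARAMETRIZED SADDLE POINTS WITHOUT DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far differentiability can be relaxed for a vector function $F$ which is convex-concave, on a product of compact convex sets, with respect to a moving solid closed convex cone $C$, properly contained in a normed space. Given concave moduli of continuity $\omega$ for $F$ and $\sigma$ for $C$, all such problems have a weak $C(x^0,y^0)$-saddle point $(x^0,y^0)$ if and only if $\liminf_{t\downarrow0}\omega(t)\sigma(t)/t=0$. Under a compatibility condition on $F$ and $C$, the same criterion holds for the parametrized saddle points of Duca and Duca. For Hölder exponents it reads $\alpha+\beta>1$, and it is sharp already for pointed cones in a Hilbert space. In $\mathbf R^d$, continuity suffices if the cones are pointed. If they need not be pointed, finite dimensional counterexamples exist whenever $\alpha+\beta\le1$, and their least dimension is of exact order $1/(1-\max\{\alpha,\beta\})$.

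*Mathematics Subject Classification.* Primary 90C29; Secondary 49J35, 26B25.

*Key words and phrases.* Weak saddle point, moving cone, Jensen's inequality, Hölder continuity.

## 1. Introduction

A real function $F$ on $A\times B$ has a saddle point at $(x^0,y^0)$ when $x^0$ minimizes $F(\cdot,y^0)$ and $y^0$ maximizes $F(x^0,\cdot)$. By the minimax theorems of von Neumann [12] and Sion [15], a continuous convex-concave function on a product of compact convex sets has such a point. No derivatives are involved.

Nor are derivatives needed for vector functions ordered by a fixed cone; see Nieuwenhuis [13], Tanaka [16], and Chadli and Mahdioui [4]. They enter with the method of Kazmi and Khan [8], who reduce the problem to a vector variational inequality; see also [9]. Kimura and Tanaka [10] applied this method to a cone depending on one variable. Duca and Duca [5] let the cone depend on both variables, and all their results on saddle points assume Fréchet differentiability.

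In [5], a function $f$ is called convex with respect to a moving cone $C$ if

$$(1-t)f(a)+tf(b)-f((1-t)a+tb)\in C((1-t)a+tb).\tag{1.1}$$

Bello Cruz and Bouza Allende [2] use this notion for continuously differentiable functions. Nonsmooth functions are studied in [3], in finite dimensions, for a variant in which the cone depends on the value of $f$. Equilibrium theorems based on diagonal convexity [19] need no derivatives, but they assume a Jensen inequality for any number of points. The usual induction does not derive such an inequality from (1.1), because each of its steps brings in a different cone.

In this paper we show that this obstruction is real, and we find exactly how much continuity removes it. Let $F$ be convex-concave with respect to $C$ on a product of compact convex sets, with $F$ and $C$ continuous. We call $(x^0,y^0)$ a *frozen saddle point* if it is a weak saddle point for the single cone $C(x^0,y^0)$. This is the first conclusion of [5, Theorem 4.2], and every parametrized saddle point has this property. Our results are the following.

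1. For given concave moduli of continuity $\omega$ of $F$ and $\sigma$ of $C$, frozen saddle points always exist if and only if
$$\liminf_{t\downarrow0}\frac{\omega(t)\sigma(t)}{t}=0.\tag{1.2}$$
The same is true of parametrized saddle points among compatible pairs $(F,C)$ (Definition 2.2). The counterexamples have pointed cones.

2. In $\mathbf R^d$, a frozen saddle point exists if the cones are pointed. Without pointedness, it exists if one of $F$ and $C$ is Hölder continuous with exponent greater than $1-\frac1{2d}$.

3. If $\alpha,\beta>0$ and $\alpha+\beta\le1$, there are an $\alpha$-Hölder function and a $\beta$-Hölder moving half-space in $\mathbf R^d$, with $d\le 2/(1-\max\{\alpha,\beta\})+10$, which have no saddle point of either kind.

The condition $\alpha+\beta>1$ is familiar from Young's integral [18]. It appears here because Jensen's inequality is governed by a Stieltjes sum around a small closed polygon. The second result rests on Guth's argument for the multilinear Kakeya inequality [7]. The third uses Assouad's device [1] of letting distant scales share a coordinate.

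Unlike [5, Theorem 4.6], we assume concavity in $y$. It cannot be omitted: $(x-y)^2$ on $[0,1]^2$, with the cone $\mathbf R_+$, meets the hypotheses of that theorem, yet its min-max is $1/4$ and its max-min is $0$.

Section 2 states the problems. Section 3 reduces existence to Jensen's inequality. The existence theorems and the counterexamples are in Section 4.

## 2. Problem formulation

Throughout, $A$ and $B$ are nonempty compact convex subsets of real normed spaces, and $Z$ is a real normed space with closed unit ball $\mathbb B$. The space $\mathbf R^d$ is Euclidean. An *ordering cone* is a closed convex cone $K\ne Z$ with nonempty interior. Thus $0\notin\operatorname{int}K$ and $K+\operatorname{int}K\subseteq\operatorname{int}K$. Pointedness is required only where stated.

Let $F:A\times B\to Z$, and let $C(x,y)$ be an ordering cone for each $(x,y)\in A\times B$.

**Definition 2.1.** A point $(x^0,y^0)\in A\times B$ is a *parametrized saddle point* if, for all $u\in A$ and $v\in B$,

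$$F(x^0,y^0)-F(u,y^0)\notin\operatorname{int}C(u,y^0),\qquad F(x^0,v)-F(x^0,y^0)\notin\operatorname{int}C(x^0,v).\tag{2.1}$$

These are conditions (2.3) and (2.4) of [5]. It is a *frozen saddle point* if (2.1) holds with both cones replaced by $C(x^0,y^0)$.

Smoothness alone does not produce parametrized saddle points. Let $A=[0,1]$, let $B$ be a singleton, put $F(x)=(x,0)$, and let $C(x)$ be the right-angled cone with axis $(\cos\pi x,\sin\pi x)$. Then $u=0$ excludes every $x^0>0$, and $u=1$ excludes $x^0=0$.

In [5], the passage from frozen to parametrized saddle points uses the inclusions (4.9) and (4.10) of that paper. Imposed at every point, they would make $C$ constant. We use a weaker condition, of pseudomonotonicity type.

**Definition 2.2.** The pair $(F,C)$ is *compatible* if, for all $x,u\in A$ and $y,v\in B$,

$$F(x,y)-F(u,y)\in\operatorname{int}C(u,y)\ \Longrightarrow\ F(x,y)-F(u,y)\in\operatorname{int}C(x,y),$$

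$$F(x,v)-F(x,y)\in\operatorname{int}C(x,v)\ \Longrightarrow\ F(x,v)-F(x,y)\in\operatorname{int}C(x,y).$$

Every frozen saddle point of a compatible pair is a parametrized saddle point.

## 3. Definitions and preliminary results

**Definition 3.1.** The distance $\delta(K,K')$ between two closed convex cones is the Hausdorff distance between $K\cap\mathbb B$ and $K'\cap\mathbb B$. Continuity of $C$ always refers to $\delta$.

A *modulus* is a continuous nondecreasing concave function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. A map *has modulus* $\omega$ if, for some constant $L$, it sends points at distance $t$ to points at distance at most $L\omega(t)$. It is *$\alpha$-Hölder* if it has modulus $t^\alpha$, where $0<\alpha\le1$.

By homogeneity,

$$\operatorname{dist}(z,K')\le\delta(K,K')\|z\|\quad\text{for all }z\in K.\tag{3.1}$$

**Definition 3.2.** A function $f:A\to Z$ is *convex with respect to* a moving cone $C$ on $A$ if (1.1) holds for all $a,b\in A$ and $t\in[0,1]$. It satisfies *Jensen's inequality* if

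$$\sum_{i=1}^k\mu_if(u_i)-f(x)\in C(x)\tag{3.2}$$

for every convex combination $x=\sum_{i=1}^k\mu_iu_i$ of points of $A$.

The *sections* of $(F,C)$ are the pairs $(F(\cdot,y),C(\cdot,y))$ and $(-F(x,\cdot),C(x,\cdot))$. We call $(F,C)$ *admissible* if $F$ and $C$ are continuous and every section is convex.

**Lemma 3.3.** *The set of pairs $(z,K)$, with $K$ an ordering cone and $z\in\operatorname{int}K$, is open.*

*Proof.* Suppose that $z+r\mathbb B\subseteq K$ and $\delta(K,K')(\|z\|+r)<r/2$. If $\xi$ is a functional of norm one which is nonnegative on $K'$, then (3.1) gives $\xi(z)-r>-r/2$. Hence $z+\frac r2\mathbb B\subseteq K'$, by the separation theorem. □

The next lemma is Minty's classical argument.

**Lemma 3.4.** *Every parametrized saddle point of an admissible pair is a frozen saddle point.*

*Proof.* Suppose that $z=F(x^0,y^0)-F(u,y^0)\in\operatorname{int}C(x^0,y^0)$, and put $x_t=(1-t)x^0+tu$. For small $t>0$, convexity and Lemma 3.3 give

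$$F(x^0,y^0)-F(x_t,y^0)\in tz+C(x_t,y^0)\subseteq\operatorname{int}C(x_t,y^0).$$

So (2.1) fails. The second variable is treated in the same way. □

The following fixed point argument is also standard; compare [6] and [19].

**Lemma 3.5.** *If every section of an admissible pair satisfies Jensen's inequality, then the pair has a frozen saddle point.*

*Proof.* Otherwise $A\times B$ is covered by the sets

$$U_u=\{(x,y):F(x,y)-F(u,y)\in\operatorname{int}C(x,y)\},\quad u\in A,$$

$$V_v=\{(x,y):F(x,v)-F(x,y)\in\operatorname{int}C(x,y)\},\quad v\in B,$$

which are open by Lemma 3.3. Take a finite subcover $U_{u_i},V_{v_j}$, with both lists nonempty, and a subordinate partition of unity $a_i,b_j$. By Brouwer's theorem, the self-map

$$(x,y)\mapsto\Big(x+\sum_ia_i(x,y)(u_i-x),\ y+\sum_jb_j(x,y)(v_j-y)\Big)$$

of $\operatorname{conv}\{u_i\}\times\operatorname{conv}\{v_j\}$ has a fixed point $(x,y)$.

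Suppose that some $a_i(x,y)$ is positive. Then $x$ is a convex combination $\sum\mu_iu_i$ of points with $(x,y)\in U_{u_i}$. Hence $F(x,y)-\sum\mu_iF(u_i,y)\in\operatorname{int}C(x,y)$. By (3.2) the negative of this vector lies in $C(x,y)$, so $0\in\operatorname{int}C(x,y)$, a contradiction. The case of a positive $b_j(x,y)$ is symmetric. □

## 4. Main results

Recall that a cone $K$ is *normal* if, for some $\nu$, we have $\|a\|\le\nu\|a+b\|$ for all $a,b\in K$. Pointed closed convex cones in $\mathbf R^d$ are normal.

**Theorem 4.1.** *Let $(F,C)$ be an admissible pair which satisfies one of the following conditions:*

i) *$F$ has modulus $\omega$, $C$ has modulus $\sigma$, and (1.2) holds;*

ii) *each cone $C(x,y)$ is normal.*

*Then $(F,C)$ has a frozen saddle point. If the pair is also compatible, it has a parametrized saddle point.*

*Proof.* By Lemma 3.5, it suffices to prove (3.2) for a section, which we denote by $(f,C)$. Let $x=\sum_{i=1}^k\mu_iu_i$ with all $\mu_i>0$, and let $R$ be the diameter of $S=\operatorname{conv}\{u_i\}$.

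For $0<t<1$, the maps $T_i(w)=(1-t\mu_i)w+t\mu_iu_i$ are contractions of $S$. Let $x_0$ be the fixed point of $T_k\circ\dots\circ T_1$, and put $x_i=T_i(x_{i-1})$. Then $x_k=x_0$, and the closed polygon $x_0,\dots,x_k$ has length at most $tR$. Adding the equalities $x_i-x_{i-1}=t\mu_i(u_i-x_{i-1})$, we get $x=\sum\mu_ix_{i-1}$. Therefore $\|x_i-x\|\le tR$ for all $i$.

By convexity,

$$c_i:=(1-t\mu_i)f(x_{i-1})+t\mu_if(u_i)-f(x_i)\in C(x_i).$$

Since the polygon is closed,

$$\frac1t\sum_ic_i=\sum_i\mu_i\big(f(u_i)-f(x_{i-1})\big)\longrightarrow\sum_i\mu_if(u_i)-f(x)\quad(t\downarrow0).\tag{4.1}$$

Put $\delta_t=\max_i\delta(C(x_i),C(x))$ and $m_t=\sum_i\|c_i\|$. By (3.1), the left side of (4.1) is within distance $\delta_tm_t/t$ of the closed convex cone $C(x)$. It remains to show that $\liminf_{t\downarrow0}\delta_tm_t/t=0$.

In case i), concavity of the moduli gives $\delta_t=O(\sigma(t))$ and $m_t=O(\omega(t)+t)=O(\omega(t))$. So (1.2) applies.

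In case ii), choose $c_i'\in C(x)$ with $\|c_i-c_i'\|\le2\delta_t\|c_i\|$. Since $\|c_i'\|\le\nu\|\sum_jc_j'\|$, we have

$$m_t\le2\delta_tm_t+k\nu\Big(\Big\|\sum_jc_j\Big\|+2\delta_tm_t\Big).$$

As $\delta_t\to0$, this and (4.1) give $m_t=O(t)$. □

A continuous map on a compact metric space has some modulus. Hence i) holds whenever one of $F$ and $C$ is Lipschitz, and in particular when $F$ is continuously differentiable.

We now show that (1.2) cannot be weakened at all. In our counterexamples, $A$ is the closed unit disc of $\mathbf R^2=\mathbf C$ and $B$ is a singleton, so we omit the variable $y$.

**Theorem 4.2.** *Let $\omega$ and $\sigma$ be moduli for which (1.2) fails. Then there is an admissible pair $(F,C)$, with values in a Banach space $Z$, such that:*

i) *$F$ has modulus $\omega$ and $C$ has modulus $\sigma$;*

ii) *the cones are pointed and the pair is compatible;*

iii) *there is neither a frozen nor a parametrized saddle point.*

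*If $\omega(t)=t^\alpha$ and $\sigma(t)=t^\beta$ with $\alpha+\beta\le1$, then $Z$ can be taken to be a Hilbert space.*

*Proof.* Put $h(re^{i\theta})=r\cos3\theta$. This function is $3$-Lipschitz, and $h(tw)=th(w)$ for all real $t$. For $u,x\in A$ put $h_u(x)=h(u-x)$. Let $e$ be the constant function $1$ on $A$.

*The space.* We need a space $Z$ of real functions on $A$, containing $e$ and all $h_u$, such that for some constant $c$

$$\sup|z|\le c\|z\|,\qquad|z(x)-z(x')|\le c\,\sigma(|x-x'|)\|z\|,\qquad\|h_u-h_{u'}\|\le c\,\omega(|u-u'|).\tag{4.2}$$

In general, take the Banach space of functions with finite norm

$$\|z\|=\sup|z|+\sup_{x\ne x'}\frac{|z(x)-z(x')|}{\sigma(|x-x'|)}.$$

It contains the Lipschitz functions. Let $a=|u-u'|>0$. The increment of $h_u-h_{u'}$ over a distance $b$ is at most $6\min\{a,b\}$. Both $\sigma(b)$ and $b/\sigma(b)$ are nondecreasing, so

$$\|h_u-h_{u'}\|\le3a+6a/\sigma(a).$$

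This is $O(\omega(a))$ on $(0,2]$, because (1.2) fails.

In the Hölder case we have $0<\beta<1$. We may then take the Hilbert space of restrictions to $A$ of functions in the Sobolev space $H^{1+\beta}(\mathbf R^2)$, with the quotient norm. The first two estimates in (4.2) are the Sobolev embedding. Let $\zeta$ be a smooth compactly supported function equal to $1$ on $2A$. Since $h$ is homogeneous of degree one and smooth away from $0$, the Fourier transform of $\zeta h$ is $O((1+|\xi|)^{-3})$. Hence $h_u\in Z$, and

$$\|h_u-h_{u'}\|^2=O\Big(\int_{\mathbf R^2}(1+|\xi|)^{2\beta-4}\min\{1,a^2|\xi|^2\}\,d\xi\Big)=O(a^{2-2\beta})=O(a^{2\alpha}).$$

*The cones.* Choose smooth functions $\rho_j$, compactly supported in $\operatorname{int}A$, which form a dense sequence in $L^2(A)$. Put

$$N(z)=\sum_j\varepsilon_j\Big|\int_Az\rho_j\Big|.$$

Each function $u\mapsto\int_Ah_u\rho_j=(h*\rho_j)(u)$ has bounded second derivatives on $A$. We can therefore choose the numbers $\varepsilon_j>0$ so small that

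$$N(z)\le\tfrac1{10}\sup|z|,\qquad N\big((1-t)h_a+th_b-h_{(1-t)a+tb}\big)\le\tfrac18t(1-t)|a-b|^2\tag{4.3}$$

for all $z\in Z$, $a,b\in A$ and $t\in[0,1]$. Then $N$ is a continuous norm on $Z$. Define

$$F(u)=h_u+\tfrac14|u|^2e,\qquad C(x)=\{z\in Z:z(x)\ge N(z)\}.$$

Each $C(x)$ is a pointed closed convex cone. Its interior is $\{z:z(x)>N(z)\}$, which contains $e$. If $z\in C(x)$, then (4.2) and (4.3) give

$$z+2c\,\sigma(|x-x'|)\|z\|\,e\in C(x').$$

So $C$ has modulus $\sigma$. By (4.2), $F$ has modulus $\omega$.

*Convexity.* Let $x=(1-t)a+tb$ and $\tau=t(1-t)|a-b|^2$. Put $z=(1-t)F(a)+tF(b)-F(x)$. Since $h$ is linear on each line through $0$, we have $(1-t)h(a-x)+th(b-x)=0$, and thus $z(x)=\tau/4$. By (4.3), $N(z)\le\tau/8+\tau/40$. Hence $z\in C(x)$.

*Compatibility.* For $z=F(x)-F(u)$, oddness of $h$ gives

$$z(x)=z(u)=h(x-u)+\tfrac14(|x|^2-|u|^2).\tag{4.4}$$

So $z\in\operatorname{int}C(x)$ if and only if $z\in\operatorname{int}C(u)$.

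*Absence of saddle points.* Given $x\in A$, choose a cube root of unity $w$ with $\langle x,w\rangle\ge|x|/2$, and put $u=x-w$. Then $|u|^2\le|x|^2-|x|+1\le1$, so $u\in A$. For $z=F(x)-F(u)$, (4.4) gives $z(x)=z(u)\ge3/4$, whereas $N(z)\le\frac1{10}(3+\frac14)$. Thus $z$ is interior to both $C(x)$ and $C(u)$. □

Theorems 4.1 and 4.2 together give the exact criterion.

**Corollary 4.3.** *For moduli $\omega$ and $\sigma$, consider the admissible pairs, in all normed spaces, in which $F$ has modulus $\omega$ and $C$ has modulus $\sigma$. The following statements are equivalent:*

i) *condition (1.2) holds;*

ii) *every such pair has a frozen saddle point;*

iii) *every such pair which is compatible has a parametrized saddle point.*

*The equivalence remains true if only pointed cones are allowed.*

We turn to finitely many criteria. By Theorem 4.1, a counterexample in $\mathbf R^d$ must use cones which are not pointed. We build one from a kernel of finite rank that has a corner at every point of the diagonal.

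**Lemma 4.4.** *Let $\alpha,\beta>0$ with $\alpha+\beta=1$, let $\kappa=\min\{\alpha,\beta\}$, and let $k>1/\kappa$ be an integer. There are $\alpha$-Hölder maps $G:[-1,1]\to\mathbf R$, $g:[-1,1]\to\mathbf R^{2k}$ and $\beta$-Hölder maps $P:[-1,1]\to\mathbf R$, $p:[-1,1]\to\mathbf R^{2k}$ such that*

$$\psi(s,s')=P(s)+G(s')-\langle p(s),g(s')\rangle$$

*satisfies $\psi(s,s)=0$ and $\psi(s,s')\ge4|s-s'|$ for all $s,s'\in[-1,1]$.*

*Proof.* Identify $\mathbf R^{2k}$ with $\mathbf C^k$, keeping the real inner product. For $j\ge0$, let $e_j$ be the coordinate vector with index $j$ modulo $k$. For a number $q\ge2$, to be chosen later, put

$$g_j(s)=q^{-\alpha j}\exp(iq^js)\,e_j,\qquad p_j(s)=q^{-\beta j}\exp(iq^js)\,e_j.$$

The Weierstrass series $g=\sum g_j$ and $p=\sum p_j$ are $\alpha$-Hölder and $\beta$-Hölder, respectively. Define

$$I_{jl}=\int_s^{s'}\langle p_j(r)-p_j(s),g_l'(r)\rangle\,dr,\qquad\psi(s,s')=\sum_{j,l\ge0}I_{jl}.$$

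Let $t=|s-s'|>0$. Then $I_{jj}=q^{-j}(1-\cos q^jt)\ge0$, and $I_{jl}=0$ when $0<|j-l|<k$. Moreover,

$$|I_{jl}|\le6q^{-\beta j-\alpha l}\min\{1,q^jt\}\min\{1,q^lt\}.\tag{4.5}$$

For $j=l$ this follows from the formula for $I_{jj}$. For $j\neq l$, estimate the integrand directly if $q^lt\le1$, and integrate by parts first if $q^jt\le1$. In the remaining case, explicit integration bounds $q^{\beta j+\alpha l}|I_{jl}|$ by $2q^l/|q^j-q^l|+2\le6$.

Write $t=q^{-\tau}$. Since $\alpha+\beta=1$, (4.5) gives

$$|I_{jl}|\le6t\,q^{-\kappa(|j-\tau|+|l-\tau|)}.$$

We have $\sum_j2^{-\kappa|j-\tau|}\le c_0:=2/(1-2^{-\kappa})$. So the series for $\psi$ converges absolutely, and $|\psi(s,s')|\le6c_0^2t$. Every nonzero term with $j\ne l$ has $|j-\tau|+|l-\tau|\ge k$, whence

$$\sum_{j\ne l}|I_{jl}|\le6c_0^2(q/2)^{-\kappa k}\,t.$$

On the other hand, let $j\ge0$ be the largest index with $q^jt\le2$. From $1-\cos y\ge y^2/3$ on $[0,2]$ we get $I_{jj}\ge2t/(3q)$. Since $\kappa k>1$, we can fix $q$ so large that $\psi(s,s')\ge t/(3q)$ for all $s,s'$.

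The expression $\psi(s,s')+\langle p(s),g(s')-g(s)\rangle$ is the absolutely convergent sum of the integrals $\int_s^{s'}\langle p_j,g_l'\rangle$. It is therefore additive in the interval, and equals $G(s')-G(s)$ for some function $G$. As $\psi=O(t)$, this function is $\alpha$-Hölder. With $P=\langle p,g\rangle-G$, the kernel $\psi$ has the required form, and

$$P(s)-P(s')=\psi(s,s')+\langle p(s)-p(s'),g(s')\rangle$$

shows that $P$ is $\beta$-Hölder. Finally, multiply $P$, $G$ and $p$ by $12q$. □

**Theorem 4.5.** *Let $\alpha,\beta>0$ with $\alpha+\beta\le1$, and let $\gamma=\max\{\alpha,\beta\}$. For some $d\le\frac2{1-\gamma}+10$ there is an admissible pair $(F,C)$, with values in $\mathbf R^d$, such that:*

i) *$F$ is $\alpha$-Hölder and $C$ is $\beta$-Hölder;*

ii) *the cones are half-spaces;*

iii) *there is neither a frozen nor a parametrized saddle point.*

*Proof.* After increasing the exponents, we may assume that their sum is $1$ and their minimum is $\kappa=\min\{1/2,1-\gamma\}$. Apply Lemma 4.4 with $k=\lfloor1/\kappa\rfloor+1$. Put $d=2k+6$, which satisfies the stated bound.

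Let $W$ be the set of cube roots of unity. For points $x=(x_1,x_2)$ and $u=(u_1,u_2)$ of the disc $A$, define

$$\chi(x)=\max\{0,1-10|x|\},\qquad n(u)=\max\{0,1-10\operatorname{dist}(u,W)\},$$

$$\varphi_0(x,u)=(1-n(u))\,\psi(x_1,u_1)-\chi(x)n(u),\qquad\varphi(x,u)=\varphi_0(x,u)+\langle x,u-x\rangle.$$

The kernel $\varphi$ is a sum of $(2k+2)+1+3=d$ products of a $\beta$-Hölder function of $x$ and an $\alpha$-Hölder function of $u$. It also vanishes on the diagonal. Hence

$$\varphi(x,u)=\langle\lambda(x),F(u)-F(x)\rangle,$$

where $\lambda:A\to\mathbf R^d$ is $\beta$-Hölder and $F:A\to\mathbf R^d$ is $\alpha$-Hölder.

Given $x\in A$, choose $w\in W$ with $\langle x,w\rangle\le0$. Then

$$\varphi(x,w)\le-\chi(x)-|x|^2<0.\tag{4.6}$$

In particular $\lambda$ does not vanish, so $C(x)=\{z:\langle\lambda(x),z\rangle\ge0\}$ is a $\beta$-Hölder moving half-space. By (4.6), there is no frozen saddle point.

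To prove convexity, let $x=(1-t)a+tb$ with $0<t<1$. The term $\langle x,u-x\rangle$ is affine in $u$, so we must show that

$$(1-t)\varphi_0(x,a)+t\varphi_0(x,b)\ge0.\tag{4.7}$$

We may suppose that one of the terms is negative, say $\varphi_0(x,a)<0$. Then $\chi(x)>0$ and $n(a)>0$, so $a-x$ is within distance $1/5$ of $W$. In particular, $|a_1-x_1|\ge3/10$. Two vectors within distance $1/5$ of $W$ cannot have opposite directions, and hence $n(b)=0$. Consequently

$$t\varphi_0(x,b)\ge4t|b_1-x_1|=4(1-t)|a_1-x_1|\ge1-t.$$

Since $\varphi_0(x,a)\ge-1$, this proves (4.7). So the pair is admissible, and Lemma 3.4 excludes parametrized saddle points. □

The dimension in Theorem 4.5 grows as $\gamma\to1$. To show that it must, we need a discrete form of Guth's estimate for Lipschitz tubes [7]. We include his argument.

**Lemma 4.6.** *Let $M\ge2$ and $J\ge0$ be integers, and let $E$ be a finite subset of $[0,M^J)^3$. Suppose that, for each $k\in\{1,2,3\}$, the set $E$ has a partition into at most $n$ parts such that any two points $a,b$ of the same part satisfy*

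$$|a_l-b_l|\le|a_k-b_k|/M\quad\text{for }l\ne k.$$

*Then $E$ meets at most $8^Jn^{3/2}$ half-open unit cubes of the integer grid.*

*Proof.* For a half-open cube $Q$, let $n_k(Q)$ be the number of parts of the $k$-th partition which meet $Q$. Put $w(Q)=(n_1(Q)n_2(Q)n_3(Q))^{1/2}$.

Divide $Q$ into $M^3$ equal cubes $Q'$. They form $M^2$ columns parallel to the $k$-th axis, and each part of the $k$-th partition meets at most four of these columns. Let $m_k$ be the function which counts the parts meeting each column. Then $\sum m_k\le4n_k(Q)$. The Loomis–Whitney inequality [11], which here amounts to two applications of Cauchy–Schwarz, gives

$$\sum_{Q'}w(Q')\le\sum_{i,j,l}\big(m_1(j,l)\,m_2(i,l)\,m_3(i,j)\big)^{1/2}\le\prod_{k=1}^3\Big(\sum m_k\Big)^{1/2}\le8w(Q).$$

Iterate this $J$ times, and note that $w\ge1$ on each unit cube which meets $E$. □

**Theorem 4.7.** *Let $(F,C)$ be an admissible pair with values in $\mathbf R^d$, the cones not necessarily being pointed. If at least one of $F$ and $C$ is $\gamma$-Hölder with*

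$$\gamma>1-\frac1{2d},$$

*then there is a frozen saddle point. If the pair is also compatible, there is a parametrized saddle point.*

*Proof.* *Step 1: reduction to half-spaces.* We use two known facts. Passing to the dual cone in $\mathbf R^d$ preserves $\delta$ [17]. The Steiner point of a nonempty compact convex subset of $\mathbf R^d$ lies in its relative interior, and is a Lipschitz function of the set in the Hausdorff metric [14].

Let $\lambda(x,y)$ be the Steiner point of $C(x,y)^*\cap\mathbb B$. The dual of an ordering cone is nonzero and pointed, so $\lambda$ does not vanish. It is continuous, and it is $\gamma$-Hölder if $C$ is. The half-space $\{z:\langle\lambda(x,y),z\rangle\ge0\}$ contains $C(x,y)$. So these half-spaces form an admissible pair with $F$, and it suffices to find a frozen saddle point of that pair.

By Lemma 3.5, we need only prove Jensen's inequality for a section, restricted to a polytope $S=\operatorname{conv}\{u_i\}$. Identify the affine hull of $S$ with $\mathbf R^m$, where we may assume $m\ge1$. We then have continuous maps $f,\lambda:S\to\mathbf R^d$, one of which is $\gamma$-Hölder. For $x,u\in S$ put

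$$\varphi(x,u)=\langle\lambda(x),f(u)-f(x)\rangle.$$

For $x\in\operatorname{int}S$ and $v\in\mathbf R^m$ put

$$D(x,v)=\inf\{\varphi(x,x+tv)/t:\ t>0,\ x+tv\in\operatorname{int}S\}.$$

The function $D$ is positively homogeneous in $v$ and upper semicontinuous in $x$. Convexity gives

$$D(x,v)+D(x,-v)\ge0.\tag{4.8}$$

In particular, $D(\cdot,v)$ is finite and is bounded on compact subsets of $\operatorname{int}S$.

*Step 2: a colouring.* Choose $\eta$ with $1-\gamma<\eta<\frac1{2d}$, and let $N$ be a large integer. One of $f,\lambda$ is $\gamma$-Hölder. Partition the range of the other map into $O(N^{d\eta})$ sets of diameter at most $N^{-\eta}$, and call their preimages colour classes.

Fix a point $\bar x$ of a class. On this class define

$$H(x)=\begin{cases}\langle\lambda(\bar x),f(x)\rangle&\text{if the Hölder map is }f,\\ \langle\lambda(x),f(x)-f(\bar x)\rangle&\text{if it is }\lambda.\end{cases}$$

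These functions are bounded independently of $N$. The difference $\varphi(x,u)-H(u)+H(x)$ equals $\langle\lambda(x)-\lambda(\bar x),f(u)-f(x)\rangle$ in the first case, and $\langle\lambda(x)-\lambda(u),f(u)-f(\bar x)\rangle$ in the second. In both cases it is $O(N^{-\eta}|u-x|^\gamma)$. Hence, for each fixed $c>0$,

$$\varphi(x,u)=H(u)-H(x)+o(1)|u-x|\qquad(N\to\infty),\tag{4.9}$$

uniformly over points $x,u$ of the same colour with $|u-x|\ge c/N$.

*Step 3: equality in (4.8) at generic points.* Fix $v\ne0$ and $\varepsilon>0$. We claim that the open set

$$O(v,\varepsilon)=\{x\in\operatorname{int}S:D(x,v)+D(x,-v)<\varepsilon\}$$

is dense in $\operatorname{int}S$. Take $N$ equally spaced points on any nondegenerate compact segment in $\operatorname{int}S$ parallel to $v$. The largest colour class among them has size tending to infinity, and $D(\cdot,v)$ is bounded on the segment. So, for large $N$, this class contains points $x$ and $u=x+tv$, with $t>0$, such that $|D(x,v)-D(u,v)|<\varepsilon/2$. By (4.9),

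$$D(x,v)+D(u,-v)\le\frac{\varphi(x,u)+\varphi(u,x)}t=o(1).$$

Thus $u\in O(v,\varepsilon)$ for large $N$, which proves the claim.

By Baire's theorem, there is a dense set $\Gamma\subseteq\operatorname{int}S$ of points at which (4.8) is an equality for all $v\in\mathbf Q^m$. Fix $x^*\in\Gamma$ and put $\ell(v)=D(x^*,v)$. For $v\in\mathbf Q^m$ and $\varepsilon>0$, (4.8) and upper semicontinuity give

$$D(x,\pm v)\ge\pm\ell(v)-\varepsilon\quad\text{for all }x\text{ near }x^*.\tag{4.10}$$

*Step 4: $\ell$ is additive on $\mathbf Q^m$.* Since $\ell$ is odd and positively homogeneous on $\mathbf Q^m$, it is additive on linearly dependent pairs. Suppose that $v_1,v_2\in\mathbf Q^m$ are independent, $v_3=-v_1-v_2$, and

$$\ell(v_1)+\ell(v_2)+\ell(v_3)\ne0.$$

Then the three vectors $w_k=(v_k,\ell(v_k))$ form a basis of $\operatorname{span}\{v_1,v_2\}\times\mathbf R$. We use this basis to identify that space with $\mathbf R^3$.

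Choose an integer $M\ge2$ with $\log_M8<\frac12-d\eta$. Then choose $\varepsilon>0$ so small that, for each $k$ and each $|s|\le2\varepsilon$, the $k$-th coordinate of $(v_k,\ell(v_k)+s)$ is at least $M$ times each of the other two in absolute value. Finally choose $r>0$ so small that the parallelogram $x^*+[0,r]v_1+[0,r]v_2$ lies in $\operatorname{int}S$ and (4.10) holds on it for $v_1,v_2,v_3$. The constants below may depend on these choices, but not on $N$.

Among the $N^2$ points

$$x^*+\frac rN(iv_1+jv_2),\qquad0\le i,j<N,$$

there is a set $E_0$ of at least $c_1N^{2-d\eta}$ points of one colour, where $c_1>0$. Let $x$ and $u=x+tv_k$ belong to $E_0$, with $t>0$. Applying (4.9) and (4.10) to both $\varphi(x,u)$ and $\varphi(u,x)$, we get, for large $N$,

$$|H(u)-H(x)-t\ell(v_k)|\le2\varepsilon t.\tag{4.11}$$

Consider the set

$$E=\Big\{\frac Nr\big(x-x^*,H(x)\big):x\in E_0\Big\}\subseteq\mathbf R^3.$$

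It lies in a cube of side $O(N)$. Each unit cube contains $O(1)$ of its points, because $E$ projects injectively into the lattice $\mathbf Zv_1+\mathbf Zv_2$.

For each $k$, the lines parallel to $v_k$ divide $E_0$, and hence $E$, into at most $2N$ parts. By (4.11) and the choice of $\varepsilon$, Lemma 4.6 applies to a translate of $E$, with $J=\log_MN+O(1)$. It yields

$$c_1N^{2-d\eta}\le|E|=O\big(N^{3/2+\log_M8}\big).$$

For large $N$ this contradicts the choice of $M$.

*Step 5: Jensen's inequality.* By Step 4, $\ell$ agrees on $\mathbf Q^m$ with a linear functional $\xi$ on $\mathbf R^m$. The definition of $D$ gives

$$\varphi(x^*,u)\ge\xi(u-x^*)$$

whenever $u\in\operatorname{int}S$ and $u-x^*\in\mathbf Q^m$. By continuity, this holds for all $u\in S$. Therefore $\sum\mu_i\varphi(x,u_i)\ge0$ whenever the convex combination $x=\sum\mu_iu_i$ belongs to $\Gamma$.

The affine map $\mu\mapsto\sum\mu_iu_i$ from the hyperplane $\sum\mu_i=1$ onto $\mathbf R^m$ is open, so these weights $\mu$ are dense in the simplex. By continuity the inequality holds for all weights. This is (3.2) for the moving half-space. □

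Theorems 4.5 and 4.7 determine the order of the number of criteria needed for existence to fail.

**Corollary 4.8.** *Let $\alpha,\beta>0$ with $\alpha+\beta\le1$. Let $d(\alpha,\beta)$ be the least $d$ for which some admissible pair with values in $\mathbf R^d$, with $F$ being $\alpha$-Hölder and $C$ being $\beta$-Hölder, has no frozen saddle point. Then*

$$\frac1{2\,(1-\max\{\alpha,\beta\})}\ \le\ d(\alpha,\beta)\ \le\ \frac2{1-\max\{\alpha,\beta\}}+10.$$

We have not determined the exact value of $d(\alpha,\beta)$.
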